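# Output Regulation from Inexact Steady-State Data: Solvability and Complexity of Tuning Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tuning regulator for a stable plant is computed from the steady-state response at the frequencies to be rejected. We ask what can be done when this response is only known to lie in a compact set. We prove that a linear single-gain regulator for all consistent plants exists if and only if zero gain can be joined to infinite gain by a path along which no consistent steady-state loop is singular. The plants may be multivariable and nonlinear, provided they are continuously differentiable, globally Lipschitz and incrementally exponentially stable. Convergence is global and exponential, and the selected harmonics of the error are removed. We then prove two complexity results for linear plants. For square plants with $r$ outputs and $\ell$ frequencies, none of them zero, $r\ell+1$ linear time-invariant regulators cover every compact family of stable nonresonant plants, and this number is sharp. For one loop, one nonzero frequency and a connected data set, the least regulator order equals, within absolute constant factors, the least number of discs in a chain joining $0$ to $\infty$ outside the set.

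## I. Introduction

Davison [1] showed that a stable linear time-invariant (LTI) plant can be regulated without a parametric model. Chen and Simpson-Porco [2] reduced his procedure to one open-loop frequency response sample per exosystem frequency and one scalar gain; see also [3]. They offered their single-gain tuning regulator (SGTR) as a first step in understanding how controller complexity trades against performance in data-driven control.

The design in [2] takes the samples to be exact. In practice they are noisy, they differ between units, and for a nonlinear plant they vary with the operating point. The designer holds a *set* of possible responses. Which sets are small enough for regulation, and how complex must the regulator be?

Partial answers are known. The minimal-order regulator works under an eigenvalue condition [4], [5], which in a single loop limits the phase error to $90^\circ$. For integral controllers of any order, the determinant of the DC gain must have constant sign [4]. Interpolation methods treat unstructured uncertainty balls [6] and stabilization under an uncertain scalar gain [7]. With no data, one can search through a finite set of gains [8].

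For nonlinear plants, low-gain integral control works when the steady-state map is monotone [9] or yields contracting reduced dynamics [10]. Harmonic regulation is available for minimum-phase plants [11] and through contractive state feedback [12], and linear test plants give exact PI gain regions for a particular nonlinear class [13]. To our knowledge, no necessary and sufficient condition has been given for general sets of steady-state data.

*Contributions:* Theorem 1 gives such a condition, the existence of a *gain path*. It applies to compact data sets, finitely many frequencies, and possibly nonsquare nonlinear plants satisfying the smoothness, Lipschitz and stability conditions of Assumption 1. For data from LTI plants, the condition is also necessary for LTI controllers of any order. Theorem 2 finds the exact number $r\ell+1$ of LTI regulators needed to cover compact families of square, stable, nonresonant LTI plants when there is no constant disturbance. Theorem 3 determines, within absolute constants, the least order and the least spread of time scales for a single linear loop with one nonzero frequency and connected data.

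*Notation:* The imaginary unit is $\mathrm j$, the Riemann sphere is $\hat{\mathbb C}$, and the open right half-plane is $\mathbb H$. Hyperbolic metrics are normalized so that the metric of $\mathbb H$ is $|ds|/\operatorname{Re}s$. The mean of a signal is $\langle y\rangle=\lim_{H\to\infty}\frac1H\int_0^Hy\,dt$. The letter $c$ denotes positive constants that may change between occurrences.

## II. Review: Regulation of Stable Plants

### A. General Problem Formulation

Fix $0=\omega_0<\omega_1<\dots<\omega_\ell$ and let $\lambda_k=\mathrm j\omega_k$. The frequencies to be rejected are indexed by $\mathcal K=\{0,\dots,\ell\}$ or $\mathcal K=\{1,\dots,\ell\}$. Put $\mathbb F_0=\mathbb R$, $\nu_0=1$, and $\mathbb F_k=\mathbb C$, $\nu_k=\sqrt2$ for $k\ge1$. The phasor space $\mathbb V^p=\bigoplus_{k\in\mathcal K}\mathbb F_k^p$ is regarded as a real Euclidean space, and $q=\dim\mathbb V^1$. Define
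$$\Psi(t)z=\sum_{k\in\mathcal K}\nu_k\operatorname{Re}(z_ke^{\lambda_kt}),\qquad(\Psi(t)^*y)_k=\nu_ke^{-\lambda_kt}y,$$
so that $\langle\Psi^*\Psi\rangle=I$. A linear map between phasor spaces is *structured* if it is block diagonal and its $k$th block is $\mathbb F_k$-linear.

The plant and exosystem are
$$\dot x=f(x,u,w),\qquad e=h(x,u,w),\qquad\dot w=Sw,\tag{1}$$
with $u\in\mathbb R^m$ and $e\in\mathbb R^r$. The matrix $S$ is skew-symmetric, and $w$ evolves in a compact invariant set $W$.

**Assumption 1 (Stable plant).** For $w\in W$:

- (A1) The maps $f,h$ and their Jacobians in $(x,u)$ are continuous, and these Jacobians are bounded. Both maps are Lipschitz in $w$ with constant $c(1+|x|+|u|)$.
- (A2) There are $M,a>0$ such that any two solutions with the same continuous $u$ and the same $w$ satisfy $|x_1(t)-x_2(t)|\le Me^{-a(t-s)}|x_1(s)-x_2(s)|$ for $t\ge s$.

Such plants are convergent in the sense of [14]. The facts we need are proved in the appendix.

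**Lemma 1 (Steady-state map).** *Under Assumption 1, the input $u=\Psi(t)z$ produces a unique solution $\chi(t,z)$ that is bounded on $\mathbb R$. It is $C^1$, with $|\chi|\le c(1+|z|)$ and $\|\partial_z\chi\|\le c$. Let*
$$Y(t,z)=\Psi(t)^*h(\chi(t,z),\Psi(t)z,w(t)),\qquad\pi(z)=\langle Y(\cdot,z)\rangle .$$
*Then $\pi$ is well defined and $C^1$, and $D\pi$ is continuous in $w(0)$. There is a function $\varrho(H)\to0$ such that, for all $s$, $z$ and $w(0)$,*
$$\Big|\frac1H\int_s^{s+H}Y(t,z)\,dt-\pi(z)\Big|\le\varrho(H)(1+|z|).\tag{2}$$
*The same averages of $\partial_zY$ converge to $D\pi$, uniformly in $s$, $w(0)$ and bounded $z$.*

The map $\pi$ sends input phasors to error phasors, and can be measured in open loop.

### B. Linear Plants

For an LTI plant with transfer matrix $\hat P$, we have $D\pi=\operatorname{blkdiag}(\hat P(\lambda_k))$. These are the data used in [2].

An *LTI family* is a compact set of realizations $(A,B,C,D)$ of a common order, with $A$ Hurwitz and error $e=Cx+Du+\Psi(t)d$. A family is a single plant satisfying Assumption 1: place the matrices and the rotating phasor $d$, with $|d|\le1$, in $w$.

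An *LTI regulator* for a plant is a proper finite-dimensional LTI error feedback that gives internal exponential stability and $e(t)\to0$ for every $d$. Write it as $\hat R(s)u+\hat Q(s)e=0$ with $\hat R,\hat Q$ stable and left coprime. Internal stability implies [15]
$$\det(\hat R(s)+\hat Q(s)\hat P(s))\ne0\qquad(\operatorname{Re}s\ge0).\tag{3}$$
The steady-state input phasor satisfies $\hat P(\lambda_k)z_k+d_k=0$ and $\hat R(\lambda_k)z_k=0$. Since $d$ is arbitrary,
$$\hat P(\lambda_k)\ker\hat R(\lambda_k)=\mathbb F_k^r .\tag{4}$$

## III. Tuning Regulators for Inexact Data

### A. Problem Statement

Shifting the origin of time conjugates $D\pi$ by $U_t=\operatorname{blkdiag}(e^{\lambda_kt}I)$. Structured maps are unchanged by this conjugation.

**Definition 1 (Data set).** A *data set* is a nonempty compact set $\mathcal G$ of real-linear maps $\mathbb V^m\to\mathbb V^r$ that is invariant under $G\mapsto U_tGU_{-t}$. A plant is *consistent* with $\mathcal G$ if it satisfies Assumption 1 and $D\pi(z)\in\mathcal G$ for all $z$ and all $w(0)\in W$.

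A triple $(\mathsf A,\mathsf B,\mathsf C)$ of structured maps defines the real LTI controller
$$\boxed{\ \dot\eta_k=(\lambda_kI+\epsilon\mathsf A_k)\eta_k+\epsilon\nu_k\mathsf B_ke,\qquad u=\sum_{k\in\mathcal K}\nu_k\operatorname{Re}(\mathsf C_k\eta_k)\ }\tag{5}$$
with state $\eta\in\mathbb V^p$ and a single gain $\epsilon>0$. Up to coordinates, the case $p=r$, $\mathsf A=0$, $\mathsf B=I$ is the SGTR of [2] with feedback linear in $\epsilon$. In the variables $v_k=e^{-\lambda_kt}\eta_k$, the controller reads
$$\dot v=\epsilon(\mathsf Av+\mathsf B\Psi(t)^*e),\qquad u=\Psi(t)\mathsf Cv .$$
We write $X=(x,v)$ for the closed-loop state.

**Definition 2 (Low-gain regulation).** The triple *regulates* the plant if there are $\epsilon^\star,K,c_0>0$ such that, for all $\epsilon\in(0,\epsilon^\star)$ and $w(0)\in W$:

- (R1) the closed loop has a solution $X^\star$ that is bounded on $\mathbb R$, and every solution satisfies $|X(t)-X^\star(t)|\le Ke^{-c_0\epsilon(t-s)}|X(s)-X^\star(s)|$ for $t\ge s$;
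- (R2) the error $e^\star$ along $X^\star$ satisfies $\langle\Psi^*e^\star\rangle=0$.

By (R1), $X^\star$ is the only solution bounded on $\mathbb R$. For an LTI family, $e^\star$ has the form $\Psi(t)y$, so (R2) gives $e^\star=0$. For a nonlinear plant with $S=0$ and $\mathcal K=\{0\}$, uniqueness makes $X^\star$ an equilibrium, and again $e^\star=0$. In general, harmonics outside $\mathcal K$ may remain in the error; see [16] for the limits of exact robust regulation.

**Problem 1 (Regulation from inexact data).** Given a data set $\mathcal G$, find one triple that regulates every consistent plant.

Its solvability will be expressed through static feedback relations $Rz+Qy=0$ between an input phasor $z$ and an error phasor $y$.

**Definition 3 (Gain path).** A *gain path* for $\mathcal G$ is a continuous family of structured maps $R(\theta):\mathbb V^m\to\mathbb V^m$ and $Q(\theta):\mathbb V^r\to\mathbb V^m$, $\theta\in[0,1]$, such that:

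- (P1) $R(0)=I$ and $Q(0)=0$;
- (P2) $R(\theta)+Q(\theta)G$ is invertible for all $\theta$ and all $G\in\mathcal G$;
- (P3) $R(1)z+Q(1)y=0$ implies $y=0$.

Thus the path begins at zero gain and ends at infinite gain. Condition (P3) is equivalent to the existence of a linear map $L$ with $LR(1)=0$ and $LQ(1)=I$. Given (P2), it follows from
$$G\ker R(1)=\mathbb V^r\quad\text{for some }G\in\mathcal G.\tag{6}$$
Indeed, suppose $R(1)z+Q(1)y=0$, and choose $z'\in\ker R(1)$ with $G(z+z')=y$. Then $(R(1)+Q(1)G)(z+z')=0$, so $z+z'=0$ and $y=0$.

### B. Stability Analysis

In the slow time $\tau=\epsilon t$, the *reduced system* is
$$v'=\mathsf Av+\mathsf B\pi(\mathsf Cv).\tag{7}$$
The next lemma is a global nonlinear counterpart of [2, Lemma 3]. It is proved in the appendix by averaging.

**Lemma 2 (Reduction).** *Let Assumption 1 hold.*

*(a) Suppose (7) has an equilibrium $\bar v$, and all its solutions satisfy*
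$$|v(\tau)-\bar v|\le K_0e^{-\rho\tau}|v(0)-\bar v|,\tag{8}$$
*where $K_0$, $\rho>0$ and a bound on $|\bar v|$ are independent of $w(0)$. Then (R1) holds.*

*(b) If $f,h$ are affine in $(x,u)$ and the triple regulates the plant, then $\mathsf A+\mathsf B\,D\pi\,\mathsf C$ is Hurwitz and the equilibrium of (7) satisfies $\pi(\mathsf C\bar v)=0$.*

We now turn a gain path into a controller. The idea comes from numerical continuation [17], except that all continuation steps run at once, on separate time scales.

By compactness, there are $0=\theta_0<\dots<\theta_N=1$ such that $R_i=R(\theta_i)$ and $Q_i=Q(\theta_i)$ satisfy
$$\|(R_{i+1}+Q_{i+1}G)(R_i+Q_iG)^{-1}-I\|\le\tfrac12\qquad(G\in\mathcal G).\tag{9}$$
Take $v=(v^0,\dots,v^{N-1})\in(\mathbb V^m)^N$, put $v^N=0$ and $\gamma_i=100^{-i}$, and define a structured triple by
$$(\mathsf Av+\mathsf By)^i=-\gamma_i\,(R_{i+1}v^0+Q_{i+1}y-v^{i+1}),\qquad\mathsf Cv=v^0 .\tag{10}$$

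**Lemma 3 (Global stability of the reduced system).** *Let $\pi$ be any $C^1$ map with $D\pi(z)\in\mathcal G$ for all $z$. Then (7), (10) has an equilibrium with $|\bar v|\le c|\pi(0)|$, and (8) holds with $\rho=100^{-N}$. The constants $c$ and $K_0$ do not depend on $\pi$.*

*Proof:* Let $F_i(z)=R_iz+Q_i\pi(z)$. Both $DF_i$ and its inverse are bounded, independently of $\pi$. Hadamard's theorem [17] states that a $C^1$ self-map of Euclidean space with bounded inverse Jacobian is a diffeomorphism. Hence $T_i=F_{i+1}\circ F_i^{-1}$ is a diffeomorphism, and (9) gives $\|DT_i-I\|\le\frac12$. Define
$$s_i=T_i(v^i)-v^{i+1}\quad(0\le i<N),\qquad p_i=F_i(v^0)-v^i\quad(0\le i\le N).$$
Then $(v^i)'=-\gamma_ip_{i+1}$ and $p_0=0$. Since $F_{i+1}(v^0)=T_i(v^i+p_i)$,
$$|p_{i+1}-s_i|\le\tfrac32|p_i| .$$
Let $V=\max_i12^{-i}|s_i|$. Induction gives $|p_i|\le12^iV/10$, because $1+\frac3{20}\le\frac{12}{10}$. Along solutions,
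$$s_i'=-\gamma_iDT_i(v^i)\,p_{i+1}+\gamma_{i+1}p_{i+2},$$
with the last term absent when $i=N-1$. Therefore
$$|s_i'+\gamma_is_i|\le\gamma_i\Big(\tfrac12|s_i|+\tfrac94|p_i|+\tfrac1{100}|p_{i+2}|\Big)\le(0.5+0.225+0.144)\,\gamma_i12^iV .$$
At an index attaining the maximum in $V$, the upper Dini derivative thus satisfies $D^+|s_i|\le-\gamma_i|s_i|/10$. Hence $D^+V\le-100^{-N}V$.

The map $v\mapsto(s_i)$ is a bi-Lipschitz bijection with constants independent of $\pi$, since it is inverted by $v^i=T_i^{-1}(s_i+v^{i+1})$. Its zero $\bar v$ is an equilibrium satisfying (8). At $v=0$ we have $|s_i|\le|F_{i+1}(0)|+\frac32|F_i(0)|\le c|\pi(0)|$, which bounds $|\bar v|$. □

### C. Solvability of the Design Problem

To treat arbitrary LTI regulators, we use a family of test plants. For structured $G$ and $\sigma\in[0,1]$, let $\hat P_{G,\sigma}$ be the real, strictly proper transfer matrix with denominator $(s+1)^{2q}$ such that
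$$\hat P_{G,\sigma}(\lambda_k)=G_k,\qquad\hat P_{G,\sigma}(\lambda_k+\sigma)=(1-\sigma)G_k\qquad(k\in\mathcal K).\tag{11}$$
At $\sigma=0$, the second condition is read as $\hat P_{G,0}'(\lambda_k)=-G_k$. Together with their conjugates, these are $2q$ Hermite interpolation conditions on a numerator of degree less than $2q$. The solution is unique and continuous in $(G,\sigma)$. A compact set of parameters therefore gives an LTI family.

**Theorem 1 (Solvability from inexact data).** *For any data set $\mathcal G$, the following are equivalent:*

*(i) $\mathcal G$ has a gain path;*

*(ii) Problem 1 is solvable.*

*If all elements of $\mathcal G$ are structured, they are also equivalent to:*

*(iii) every LTI family consistent with $\mathcal G$ has a common LTI regulator.*

*Proof:* (i)⇒(ii). Use the triple (10). Lemmas 2(a) and 3 give (R1). With $L$ from (P3),
$$\tfrac{d}{dt}Lv^{N-1}=-\epsilon\gamma_{N-1}\Psi^*e .$$
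The derivative of a bounded function has zero mean, so (R2) holds.

(ii)⇒(i). Fix $G\in\mathcal G$ and $d\in\mathbb V^r$. For $\delta>0$ and a linear map $G'$, consider the plant
$$\dot x=-\delta(x-\Psi(t)^*u),\qquad e=\Psi(t)(G'x+d),\qquad x\in\mathbb V^m .$$
It satisfies Assumption 1, with $w(t)=(e^{\lambda_kt})_k$ and $W$ the closure of this orbit. Since $\Psi^*\Psi-I$ is a trigonometric polynomial with no constant term, $\chi(t,z)=(I+O(\delta))z$. Hence $\pi(z)=\mathcal T_\delta(G')z+d$, where $\mathcal T_\delta$ is linear and tends to the identity as $\delta\to0$.

Fix a small $\delta$ and take $G'=\mathcal T_\delta^{-1}(G)$. Other choices of $w(0)\in W$ give limits of conjugates $U_tGU_{-t}$, so the plant is consistent. By Lemma 2(b), $\mathsf A+\mathsf BG\mathsf C$ is Hurwitz, and for each $d$ there is $\bar v$ with
$$G\mathsf C\bar v+d=0,\qquad\mathsf A\bar v=0 .\tag{12}$$

In particular, $(\mathsf C,\mathsf A)$ is detectable, and so is each of its blocks. Choose a structured $\mathsf K$ such that $\mathsf A_o=\mathsf A+\mathsf K\mathsf C$ is Hurwitz. For $\sigma\in[0,\infty]$, put
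$$R^\sigma=I+\mathsf C(\sigma I-\mathsf A_o)^{-1}\mathsf K,\qquad Q^\sigma=-\mathsf C(\sigma I-\mathsf A_o)^{-1}\mathsf B .$$
Let $\sigma$ run from $\infty$ to $0$. Condition (P1) is immediate, and (P2) follows from
$$\det(R^\sigma+Q^\sigma G)=\frac{\det(\sigma I-\mathsf A-\mathsf BG\mathsf C)}{\det(\sigma I-\mathsf A_o)}\neq0 .$$
By (12), $z=\mathsf C\bar v$ satisfies $\mathsf A_o\bar v=\mathsf Kz$, so $R^0z=0$ and $Gz=-d$. This is (6).

(ii)⇒(iii). An LTI family is a single consistent plant. Fix any $\epsilon\in(0,\epsilon^\star)$.

(iii)⇒(i). Let $(\hat R,\hat Q)$ be a common regulator for all $\hat P_{G,\sigma}$ with $G\in\mathcal G$ and $\sigma\in[0,1]$. Apply (3) and (11) with $\sigma=1-\theta$. We find that
$$\hat R(\lambda_k+1-\theta)+\theta\,\hat Q(\lambda_k+1-\theta)\,G_k$$
is invertible for all $\theta\in[0,1]$ and $G\in\mathcal G$. In particular, $\hat R(\lambda_k+1)$ is invertible. Multiplying both coefficients on the left by its inverse gives a path with (P1) and (P2). Finally, (4) gives (6). □

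A singleton $\{G\}$, with $G$ structured and onto, has the gain path $R=I-\theta G^\dagger G$, $Q=\theta G^\dagger$. This is the situation of [1], [2]. For square DC gains, any gain path has $R(1)=0$ and $\det(Q(1)G)>0$, which gives the sign condition of [4].

### D. Design Procedure

1. Enclose the possible values of $D\pi$ in a data set, and find a gain path. For structured data, each frequency can be treated separately.
2. Subdivide the path until (9) holds, and form (5) from (10). The resulting controller has order $Nmq$.
3. Raise $\epsilon$ from a small value. The threshold $\epsilon^\star$ depends on the plant, but the triple does not.

By compactness, a gain path remains valid when the data set is slightly enlarged.

## IV. Complexity of Regulation

### A. The Number of Regulators

When no gain path exists, several regulators are needed. Their number turns out to be small and independent of the conditioning of the plants.

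**Theorem 2 (Number of regulators).** *Let $m=r$ and $\mathcal K=\{1,\dots,\ell\}$. Consider an LTI family in which every $\hat P(\lambda_k)$ is invertible.*

*(a) There are $r\ell+1$ controllers of the form (5) such that each member is regulated by one of them. Their triples depend only on $r$, $\ell$ and positive lower and upper bounds on the singular values of the samples.*

*(b) For some such family, $r\ell$ LTI regulators do not suffice, whatever their orders.*

*Proof:* (a) We adapt Singhof's covering of the unitary group [18]. Choose $r\ell+1$ disjoint open sectors in $\mathbb C\setminus\{0\}$, with bisectors $\{-te^{\mathrm j\phi_i}:t>0\}$. Let $\mathcal G^i$ consist of the structured maps that obey the singular value bounds and whose blocks have no eigenvalue in sector $i$. This set is compact and has the gain path
$$R=(1-\theta)I,\qquad Q=\theta e^{-\mathrm j\phi_i}I .$$
The samples of a plant have at most $r\ell$ eigenvalues in total, so they lie in some $\mathcal G^i$. Apply Theorem 1 to each of the resulting compact subfamilies.

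(b) Take the plants $\hat P_{G,1}$ of (11), with $G\in\mathrm U(r)^\ell$. Suppose $(\hat R,\hat Q)$ regulates one of them. Then $\hat R(\lambda_k)=0$ by (4), and $\hat Q(\lambda_k)$ is invertible by (3).

Let $\mathcal U$ be the open set of all $G$ whose plant this controller stabilizes. By (3), the matrices
$$\hat Q(\lambda_k)^{-1}(\hat R+\hat Q\hat P_{G,1})(\lambda_k+\theta),\qquad\theta\in[0,1],$$
are invertible for $G\in\mathcal U$. They equal $G_k$ at $\theta=0$ and do not depend on $G$ at $\theta=1$. Taking unitary polar factors shows that the inclusion $\mathcal U\to\mathrm U(r)^\ell$ is null-homotopic.

If $n$ open sets with null-homotopic inclusions cover a space, then every cup product of $n$ cohomology classes of positive degree vanishes. The rational cohomology of $\mathrm U(r)^\ell$ is an exterior algebra on $r\ell$ generators [19], and their product is nonzero. Hence $n>r\ell$. □

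### B. Order and Stiffness in a Single Loop

Let $r=m=1$ and $\mathcal K=\{1\}$, and scale time so that $\omega_1=1$. A data set for LTI plants is a compact set $E\subset\mathbb C$. Let $\Omega$ be the component of $\hat{\mathbb C}\setminus E$ that contains $\infty$. A gain path amounts to a path $-R/Q$ from $\infty$ to $0$ that avoids $E$. Thus *regulation is possible exactly when $0\in\Omega$.*

We measure its cost in two ways.

- The *order* $\operatorname{ord}(E)$ is the least $n$ such that every consistent LTI family has a common LTI regulator of order at most $n$.
- The *stiffness* of a triple is $\max|\mu|/\min|\operatorname{Re}\mu|$, where $\mu$ ranges over the eigenvalues of $\mathsf A+\mathsf Bg\mathsf C$ for all $g\in E$. It compares the bandwidth of the reduced system with its stability margin. Let $\operatorname{st}(E)$ be its infimum over triples that regulate every consistent LTI family.

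A *disc* is a Möbius image of $\mathbb H$, and a *chain* is a finite sequence of discs in which consecutive members meet. Let $\operatorname{ch}(E)$ be the least number of discs in a chain in $\Omega$ joining $0$ to $\infty$. If $E$ is connected and has more than one point, then $\Omega$ is conformally a disc. In that case, let $\operatorname{hyp}(E)$ be the hyperbolic distance from $0$ to $\infty$ in $\Omega$.

The lower bound on the order rests on the following lemma, proved in the appendix.

**Lemma 4 (Rational maps and chains of discs).** *There is an absolute constant $C$ with the following property. Let $\Omega\subset\hat{\mathbb C}$ be conformally a disc. Let $\varphi$ be rational of degree $p\ge1$, with $\varphi(\mathbb H)\subset\Omega$ and $\varphi(0),\varphi(\infty)\in\Omega$. Then a chain of at most $Cp$ discs in $\Omega$ joins $\varphi(0)$ to $\varphi(\infty)$.*

**Theorem 3 (Order and stiffness).** *Let $E$ be compact and connected, with more than one point, and let $0\in\Omega$. Then, for an absolute constant $c>0$,*
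$$c\operatorname{ch}(E)\le\operatorname{ord}(E)\le2\operatorname{ch}(E),\qquad\tfrac19e^{\operatorname{hyp}(E)}\le\operatorname{st}(E)\le e^{\operatorname{hyp}(E)}.$$
*The upper bound on the order is achieved by a controller of the form (5).*

*Proof:* Call a rational function $\varphi$ *admissible* if it fixes $0$ and $\infty$ and omits $E$ on the closed right half-plane. Given such a $\varphi$, take a minimal complex realization $1/\varphi=\mathsf C(sI-\mathsf A)^{-1}\mathsf B$. The eigenvalues of $\mathsf A+\mathsf Bg\mathsf C$ are the solutions of $\varphi(s)=g$, so these matrices form a compact Hurwitz set. Lemma 2(a) gives (R1) for every consistent LTI family.

The pole of $1/\varphi$ at zero supplies a row $L$ with $L\mathsf A=0$ and $L\mathsf B=1$. This gives (R2), as in Theorem 1. The controller has real order $2\deg\varphi$.

*Upper bound on the order.* Let $D_1,\dots,D_n$ be a shortest chain. Choose distinct points $a_0=0$, $a_i\in D_i\cap D_{i+1}$ and $a_n=\infty$. Each $D_i$ contains a closed disc with $a_{i-1}$ and $a_i$ on its boundary. Let $\mathsf m_i$ be a Möbius map of the closed half-plane onto that disc, with $\mathsf m_i(0)=a_{i-1}$ and $\mathsf m_i(\infty)=a_i$. Put
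$$\varphi(s)=\sum_{i=1}^n\big(\mathsf m_i(s/b^i)-a_{i-1}\big).$$
This function has degree at most $n$ and fixes $0$ and $\infty$.

Consider the annuli $b^{i-1/2}\le|s|\le b^{i+1/2}$, with the first extended to $0$ and the last to $\infty$. On the $i$th one, $\varphi(s)-\mathsf m_i(s/b^i)\to0$ uniformly as $b\to\infty$. The closed discs have positive distance from $E$, so $\varphi$ is admissible for large $b$.

*Lower bound on the order.* The interpolation (11) remains valid for complex $\sigma$ with $|\sigma-\frac12|\le\frac12$, since the nodes stay away from their conjugates. Suppose a regulator of order $n$ serves the resulting family, with $G=g\in E$. By (3) and (4), the function
$$-\frac{\hat R(\mathrm j+\sigma)}{(1-\sigma)\hat Q(\mathrm j+\sigma)}$$
omits $E$ on this disc, vanishes at $\sigma=0$, and has a pole at $\sigma=1$. Substituting $\sigma=s/(1+s)$ gives an admissible function of degree at most $n+1$. By connectedness it maps $\mathbb H$ into $\Omega$. Lemma 4 yields $\operatorname{ch}(E)\le C(n+1)\le2Cn$.

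*Lower bound on the stiffness.* Here we follow the conformal method of [7]. Take a regulating triple of stiffness $1/\rho$, and let $1/\varphi$ be its transfer function. Then
$$\frac{\varphi(s)}{\varphi(s)-g}=1+g\mathsf C(sI-\mathsf A-\mathsf Bg\mathsf C)^{-1}\mathsf B .$$
The right side vanishes at $s=0$ by Lemma 2(b), so $\varphi(0)=0$. Every solution of $\varphi(s)=g$ is an eigenvalue of $\mathsf A+\mathsf Bg\mathsf C$. After rescaling $s$, therefore, $\varphi$ maps both $\{\operatorname{Re}s>-\rho\}$ and $\{1<|s|\le\infty\}$ into $\Omega$. Apply the Schwarz–Pick lemma to the points $0,2$ in the first set and $2,\infty$ in the second:
$$\operatorname{hyp}(E)\le\log\frac{2+\rho}{\rho}+\log3\le\log\frac9\rho .$$

*Upper bound on the stiffness.* Let $0<\rho<e^{-\operatorname{hyp}(E)}$, and let $D$ be the complement in $\hat{\mathbb C}$ of the open disc with diameter $[-1,-\rho]$. The hyperbolic distance from $0$ to $\infty$ in its interior is $\log(1/\rho)>\operatorname{hyp}(E)$. A dilated Riemann map therefore sends a neighbourhood of $D$ into $\Omega$ and fixes $0$ and $\infty$.

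Use Möbius coordinates in which $D$ is the closed unit disc and a point of $E$ is at infinity. Approximate the map uniformly by polynomials having the same values at the two marked points. This gives an admissible $\varphi$ that omits $E$ on $D$, so its stiffness is at most $1/\rho$. □

## V. Application: A Duct of Unknown Length

Consider cancelling a tone in a reflection-free duct whose length is uncertain by $\mathsf N\ge4$ wavelengths. Let $\delta\in[0,1]$ be the attenuation per radian. After normalization, the possible responses at the tone are
$$E=\{e^{-(\delta+\mathrm j)\phi}:0\le\phi\le2\pi\mathsf N\}.$$
We consider finite-dimensional models consistent with $E$. Every phase occurs in $E$, so no minimal-order triple serves them all.

If $\delta=0$, then $E$ is the unit circle. By Theorem 1, some consistent family has no common LTI regulator of any order.

If $\delta>0$, then $E$ is a spiral arc, and one can pass from $0$ to $\infty$ between its turns. A single triple therefore serves all lengths. We now show that its cost is
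$$\operatorname{ord}(E)=\Theta(\mathsf N/\delta),\qquad1+\log\operatorname{st}(E)=\Theta(\mathsf N/\delta).$$

Let $\mathcal A$ be the annulus $-2\pi\delta(\mathsf N-1)\le\log|z|\le-2\pi\delta$. A disc attains all of its moduli along a single ray from the origin. Hence a disc that meets $\mathcal A$ and avoids $E$ has logarithmic radial extent at most $2\pi\delta$, and it subtends an angle of at most $2\pi\delta$.

Along a path crossing $\mathcal A$ outside $E$, the function $\arg z-\delta^{-1}\log|z|$ avoids $2\pi\mathbb Z$. The argument therefore changes by at least $2\pi(\mathsf N-3)$. It follows that $\operatorname{ch}(E)\ge(\mathsf N-3)/\delta$.

Conversely, each point $z$ of the spiral $-E$ has distance at least $c\delta|z|$ from $E$, and the hyperbolic density is at most $2/\operatorname{dist}(z,E)$. Following $-E$ and continuing radially to $0$ and $\infty$ gives $\operatorname{hyp}(E)=O(\mathsf N/\delta)$. The first step in the proof of Lemma 4 gives $\operatorname{ch}(E)\le3\operatorname{hyp}(E)+1$. Both estimates now follow from Theorem 3.

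The same spiral, read as a set of real $2\times2$ matrices, is a data set for constant disturbances. For every real gain $K$, some $GK$ has an eigenvalue in $(-\infty,0]$. This is clear if $\det K\le0$, and otherwise follows from the polar decomposition of $K$. Thus no low-gain integral controller of minimal order works. Yet Theorem 1 gives one triple that globally regulates every plant satisfying Assumption 1 whose steady-state Jacobians lie in a small neighbourhood of the spiral.

## VI. Conclusions

For plants satisfying Assumption 1, a compact set of steady-state data permits single-gain regulation exactly when it has a gain path. For linear plants, the same geometry gives the exact number of regulators in the square harmonic case. It also gives the order and stiffness, within absolute constants, for one loop, one nonzero frequency and connected data. The duct example shows that high order and slow convergence can be unavoidable.

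We have not shown that the best order and the best stiffness can be attained together. Sharp multivariable bounds and efficient computation of gain paths also remain open.

## Appendix: Supplementary Proofs

Differentiating (A2) shows that the transition matrix of $\partial_xf$ along any plant trajectory is bounded by $Me^{-a(t-s)}$. If $x$ solves (1) and $\dot y=f(y,u,w)+\Delta(t)$, the nonlinear variation of constants formula then gives
$$|y(t)-x(t)|\le Me^{-a(t-s)}|y(s)-x(s)|+M\int_s^te^{-a(t-t')}|\Delta(t')|\,dt'.\tag{13}$$

*Proof of Lemma 1:* By (13) with $y=0$, the solution starting from $x(s)=0$ is bounded by $c(1+|z|)$. By (A2), it converges as $s\to-\infty$ to the unique bounded solution $\chi$. Its derivative in $z$ is the integral of the transition matrix against $\partial_uf\,\Psi$. The exponential bound makes these derivatives bounded and locally uniformly convergent, so $\chi$ is $C^1$.

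The functions $\chi$ and $Y$ depend on time only through $\vartheta=(w(t),e^{\lambda_1t},\dots,e^{\lambda_\ell t})$. This point moves by isometries in the compact set $\Xi=W\times\mathbb T^\ell$. By (13), the functions $Y(\cdot,z)/(1+|z|)$ are uniformly bounded and uniformly Lipschitz on $\Xi$, so they form a precompact subset of $C(\Xi)$. The same is true of $\partial_zY(\cdot,z)$ for bounded $z$, by joint continuity.

Time averages of a polynomial in $\vartheta$ converge uniformly on $\Xi$, because only finitely many frequencies occur. By the Stone–Weierstrass theorem, this holds for every continuous function, and uniformly over precompact families. The remaining claims follow. □

*Proof of Lemma 2:* We use first-order averaging [20] on windows $s\le t\le s+T/\epsilon$. Constants $c_T$ may depend on $T$. All estimates are uniform in $s$ and $w(0)$, and $o(1)$ refers to $\epsilon\to0$ with $T$ fixed.

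*Step 1: A priori bounds.* The closed-loop variational equation has the form
$$\dot\xi=A_1\xi+B_1\zeta,\qquad\dot\zeta=\epsilon(A_2\xi+B_2\zeta),\tag{14}$$
with bounded coefficients and $A_1=\partial_xf$. Thus $\sup_{[s,t]}|\xi|\le c(|\xi(s)|+\sup_{[s,t]}|\zeta|)$. By Gronwall's inequality, the flow is $c_T$-Lipschitz within a window. The same argument using (13) gives $|X(t)|\le c_Tb$, where $b=1+|X(s)|$.

*Step 2: Averaging.* The function $\chi(t,\mathsf Cv(t))$ solves the plant equation with perturbation $\partial_z\chi\,\mathsf C\dot v$. By (13),
$$|x(t)-\chi(t,\mathsf Cv(t))|\le Me^{-a(t-s)}|x(s)-\chi(s,\mathsf Cv(s))|+c_T\epsilon b.\tag{15}$$
Hence $\dot v=\epsilon(\Gamma(t,v)+\Delta)$, where $\Gamma=\mathsf Av+\mathsf BY(t,\mathsf Cv)$ and $\epsilon\int|\Delta|\le c_T\epsilon b$ over the window.

Let $\bar\Gamma$ be the right side of (7), and let $\hat v$ solve $\dot{\hat v}=\epsilon\bar\Gamma(\hat v)$ with $\hat v(s)=v(s)$. Cut the window into pieces of length $H=\epsilon^{-1/2}$, and freeze $\hat v$ on each. Then (2) gives
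$$\epsilon\Big|\int_s^t\big(\Gamma(t',\hat v)-\bar\Gamma(\hat v)\big)dt'\Big|\le c_T(\varrho(H)+\epsilon H)\,b .$$
Since $\Gamma$ is globally Lipschitz in $v$, Gronwall's inequality yields
$$|v(t)-\hat v(t)|\le o(1)\,b.\tag{16}$$

Now assume (8). Put $\bar X(t)=(\chi(t,\mathsf C\bar v),\bar v)$, and let $\mathcal F_s$ send $Z=X(s)-\bar X(s)$ to the value of $X-\bar X$ at the end of the window. Fix $T$ so that
$$\big(1+\sup\|\partial_z\chi\,\mathsf C\|\big)K_0e^{-\rho T}\le\tfrac18 .$$
For small $\epsilon$, (8), (15) and (16) give, for all $Z$,
$$|\mathcal F_s(Z)|\le\tfrac14|Z|+\beta,\qquad\sup_{\rm window}|X-\bar X|\le c_T|Z|+\beta,\tag{17}$$
where $\beta=o(1)$.

*Step 3: Local contraction.* Let $|Z|\le\delta$. By (17), the coefficients of (14) are within some $\kappa$ of their values along $\bar X$, where $\kappa\to0$ as $(\delta,\epsilon)\to0$. Mark the values along $\bar X$ with bars. The bounded matrix $\Pi=\partial_z\chi(t,\mathsf C\bar v)\mathsf C$ satisfies $\dot\Pi=\bar A_1\Pi+\bar B_1$. Therefore
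$$\tfrac d{dt}(\xi-\Pi\zeta)=A_1(\xi-\Pi\zeta)+\big[(A_1-\bar A_1)\Pi+B_1-\bar B_1\big]\zeta-\Pi\dot\zeta .$$
For initial data of norm one, this gives $|\xi-\Pi\zeta|\le c_T(e^{-a(t-s)}+\kappa+\epsilon)$. Consequently $\dot\zeta=\epsilon(\partial_v\Gamma(t,\bar v)\zeta+\Delta)$, with a bound of the same form on $|\Delta|$.

The averages of $\partial_v\Gamma(t,\bar v)$ converge uniformly to $D\bar\Gamma(\bar v)$ by Lemma 1. Linearizing (8) gives $\|e^{D\bar\Gamma(\bar v)\tau}\|\le K_0e^{-\rho\tau}$. The argument of Step 2 now yields $\|D\mathcal F_s(Z)\|\le\frac18+c_T\kappa+o(1)$. Fix $\delta$ so that this is at most $\frac14$ for all small $\epsilon$.

*Step 4: Global convergence.* Take $\epsilon$ so small that $16\beta\le\delta$. Each $\mathcal F_s$ maps the ball $|Z|\le2\beta$ into itself and contracts it. Composing these maps from the remote past produces a solution $X^\star$ whose deviations $Z^\star$ at the times $iT/\epsilon$, $i\in\mathbb Z$, lie in that ball. By (17), $\sup|X^\star-\bar X|=o(1)$.

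If $|Z|\le\delta$, Step 3 shows that one window reduces $|Z-Z^\star|$ by a factor of at least four. If $|Z|>\delta$, then
$$|\mathcal F_s(Z)-\mathcal F_s(Z^\star)|\le\tfrac14|Z|+3\beta\le\tfrac12|Z-Z^\star| .$$
Together with Step 1, this proves (R1) with $c_0=(\log2)/T$, and hence part (a).

*Step 5: Part (b).* For an affine plant, the estimate in (R1) holds for the difference of any two solutions. Apply it to two solutions with the same $x(s)$, and let $\epsilon\to0$ in (16). This gives
$$\|e^{(\mathsf A+\mathsf B\,D\pi\,\mathsf C)\tau}\|\le Ke^{-c_0\tau}.$$
Part (a) now applies, so the unique bounded solution satisfies $\sup|X^\star-\bar X|\to0$. Hence $0=\langle\Psi^*e^\star\rangle\to\pi(\mathsf C\bar v)$. □

*Proof of Lemma 4:* Call the least number of discs in a chain joining two points of $\Omega$ their *cost*. Cost is subadditive.

*Step 1: Nearby points.* Two points at hyperbolic distance at most $1/3$ have cost one. To see this, move a point outside $\Omega$ to infinity, and take a Riemann map $\psi$ from the unit disc sending $0$ to the first point. The second point is $\psi(\zeta)$ with $|\zeta|\le1/6$. Koebe's theorems [21] state that $\Omega$ contains the disc of radius $|\psi'(0)|/4$ about $\psi(0)$, and that
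$$|\psi(\zeta)-\psi(0)|\le|\psi'(0)|\frac{|\zeta|}{(1-|\zeta|)^2}<\frac{|\psi'(0)|}4 .$$
By the Schwarz–Pick lemma, following the curve $t\mapsto\varphi(e^t)$ over an interval of length $T$ therefore costs at most $3T+1$. One disc at each end reduces the problem to a bounded interval of $t$.

*Step 2: Active scales.* Write $\varphi'(s)=b\,s^{n_0}\prod_i(s-c_i)^{\pm1}$, with at most $4p$ factors and all $c_i\ne0$. Put
$$\mu(t)=\sum_ie^{-|t-\log|c_i||}.$$
Since $\int\mu\le8p$, the set $\{\mu\ge1/40\}$ has length at most $320p$. The function $\mu$ is at least one at each $\log|c_i|$ and is convex between these points. So $\{\mu<1/40\}$ consists of at most $4p+1$ intervals.

By Step 1, the parts of the curve on which $\mu\ge1/40$ cost $O(p)$ in total. It remains to show that a bounded interval on which $\mu\le1/40$ costs $O(1)$, however long it is. After rescaling $s$, this interval is $[-l,l]$, and we may assume $l>5$.

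*Step 3: Approximation by a monomial.* On $e^{-l}\le|s|\le e^l$, write each $s-c_i$ as $s(1-c_i/s)$ or $-c_i(1-s/c_i)$, according to whether $c_i$ lies inside the inner circle or outside the outer one. The small terms have total modulus at most $1/40$. Hence, for some integer $n$,
$$\varphi'(s)=b's^{n-1}\sum_{i\in\mathbb Z}a_is^i,\qquad\Big|\sum_ia_is^i-1\Big|\le\tfrac1{20}.$$
Cauchy's estimates give $|a_0|\ge19/20$ and $|a_i|\le e^{-l|i|}/20$ for $i\ne0$. The Laurent series of a derivative has no $s^{-1}$ term, so $a_{-n}=0$, and therefore $n\neq0$. Integrating,
$$\varphi(s)=b_0+b_1s^n(1+\varepsilon(s)),\qquad\varepsilon(s)=\sum_{i\ne0,-n}\frac n{n+i}\,\frac{a_i}{a_0}\,s^i,$$
with $b_1\neq0$.

Let $B_L$ be the open hyperbolic ball of radius $L$ about $1$ in $\mathbb H$. It is the disc $1+|s|^2<2\cosh(L)\operatorname{Re}s$. On the closure of $B_{l-2}$,
$$e^{-l}\big(|s|+|s|^{-1}\big)\le\frac{\operatorname{Re}s}{2|s|}\le\frac12 .$$
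We have $|n/(n+i)|\le1+|i|$, and $\sum_{i\ge1}(1+i)x^i\le6x$ for $0\le x\le\frac12$. Hence $|\varepsilon(s)|\le\frac3{19}\operatorname{Re}s/|s|$ on this closed ball. There we can write
$$\varphi=b_0+b_1\xi^n,\qquad\xi(s)=s(1+\varepsilon(s))^{1/n},\qquad|\xi(s)-s|\le\tfrac12\operatorname{Re}s .$$

*Step 4: One large disc.* The segment from $s$ to $\xi(s)$ has hyperbolic length at most one. The argument principle on $\partial B_{l-2}$ therefore gives $\xi(B_{l-2})\supset B_{l-3}$.

The principal branch of $\zeta\mapsto\zeta^{1/n}$ multiplies the hyperbolic metric of $\mathbb H$ by
$$\frac{\cos(\arg\zeta)}{|n|\cos(\arg\zeta/n)}\le\frac1{|n|}.$$
So the $n$th powers of the points of $B_{l-3}$ cover $B_{|n|(l-3)}$. Consequently $\Omega$ contains the disc $b_0+b_1B_{|n|(l-3)}$.

Choose $s_\pm\in B_{l-2}$ with $\xi(s_\pm)=e^{\pm(l-4)}$. Both points $\varphi(s_\pm)$ lie in this disc, and $s_\pm$ is within hyperbolic distance five of $e^{\pm l}$. By Step 1, the interval costs at most $15+1+15$. □
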